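\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hA}{\widehat A}
\numberwithin{equation}{section}

\begin{document}

\title{Nearly distribution-free checks for quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how close to distribution-free a lack-of-fit test for quantile regression can be, and at what cost in power. The distortion of a test is the largest gap, in either direction, between its rejection probability and its nominal level over the whole null hypothesis, with no other condition on errors or covariates. For any VC model we construct a kernel test with distortion $n^{-1/2}$, up to logarithms. At regular laws it has the root-$n$ local power of an infeasible test that knows the error density. This accuracy is optimal. More generally, $n^{-k/4}$ is, up to logarithms, the least distortion compatible with a local power function that leaves the level like $t^k$. For distortion $n^{-\Lambda_n}$, where $\Lambda_n\to\infty$ more slowly than any power of $n$, a deviation of size $r_n$ and efficient information $\Inf$ becomes detectable exactly at $nr_n^2\Inf=8\Lambda_n$. Tests with no distortion have no power.
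\end{abstract}

\section{Introduction}

A quantile regression model (Koenker and Bassett, 1978) says only that the signs of the errors are Bernoulli variables independent of the covariates. If the parameter were known, any statistic of the signs would give an exact check of the model, whatever the error law. Once the parameter is estimated, the law of the signs depends on the conditional density of the errors, about which the model is silent.

Existing lack-of-fit tests deal with this in one of three ways. Bierens and Ginther (2001), He and Zhu (2003) and Conde-Amboage et al.\ (2015) use statistics that detect deviations of order $n^{-1/2}$ but are not pivotal. Such statistics can be calibrated by the wild bootstrap of Feng et al.\ (2011), or corrected with a density estimator as in Escanciano and Goh (2014) and Lin and Song (2026). The justification requires a regular density, as does the nearly root-$n$ normal approximation of Portnoy (2012). Zheng (1998) and Horowitz and Spokoiny (2002) instead smooth over the covariates, which makes the estimation effect negligible. Maistre, Lavergne and Patilea (2014, hereafter MLP) show that smoothing over a single covariate is enough. Their criterion identifies the null hypothesis for every bandwidth $h$. They let $h\to0$ to obtain a pivotal limit, and pay a factor $h^{-1/4}$ in the detection rate. Finally, one can minimize an exact sign statistic over the parameter, following Coudin and Dufour (2009) and Chernozhukov et al.\ (2009). This needs no density but is conservative.

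MLP thus exchange power for pivotality. We determine the best possible terms of this exchange, measuring pivotality uniformly over the null hypothesis. There are three findings. First, MLP's kernel with a \emph{fixed} bandwidth yields a test whose rejection probability is within $Cn^{-1/2}(\log n)^7$ of the nominal level under every null law. The test needs no density, smoothness or identification condition for this, and it detects deviations of order $n^{-1/2}$. We know of no earlier test that has root-$n$ power and whose rejection probability tends to the nominal level uniformly over the null hypothesis, at any rate. Second, each factor $n^{-1/4}$ of accuracy costs one derivative of the local power function, for any test. In particular the exponent $1/2$ is optimal. Third, beyond polynomial accuracy root-$n$ power is lost, and we find the detection boundary with its constant.

That similarity can conflict with power is an old theme, see Linnik (1968) on the Behrens--Fisher problem and Andrews (2012) on moment inequalities. Like Linnik, we use the analyticity of power functions. Our lower bounds combine it with a perturbation of the error law at the scale $n^{-3/4}$ of Bahadur (1966) and Kiefer (1967).

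Section 2 presents the test and studies its level and power. Section 3 gives the optimal trade-off. The longer proofs are in Section 4.

\section{A Pivotal Lack-of-Fit Test without Smoothing}

\subsection{Principle and Test}

We observe $n$ independent copies of $(Y,Z)$, with $Z=(W,X')'\in\mathbb R^q$. Fix $\tau\in(0,1)$ and a level $\alpha\in(0,1/2]$. Given a model $\{g(\cdot;\beta):\beta\in B\}$, let
\[
U(\beta)=\I\{Y\le g(Z;\beta)\}-\tau,\qquad a_\beta(Z)=\E[U(\beta)\mid Z].
\]
The null hypothesis is the set $\mathcal P_0$ of \emph{all} laws under which $a_{\beta_0}(Z)=0$ a.s.\ for some $\beta_0\in B$. A test is a function $\varphi_n$ of the sample with values in $[0,1]$. Its \emph{distortion} is
\[
\D(\varphi_n)=\sup_{P\in\mathcal P_0}|\E_P\varphi_n-\alpha|.
\]

\begin{assumption}\label{A1}
The subgraphs of the functions $g(\cdot;\beta)$, $\beta\in B$, form a VC class.
\end{assumption}
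As is customary, the suprema and selections below are taken to be measurable.

Let $K$ and $\psi$ be continuous even functions with integrable, almost everywhere positive Fourier transforms and $K(0)=\psi(0)=1$. MLP's kernel with $h=1$ can be written
\[
K(W_1-W_2)\psi(X_1-X_2)=\langle\Phi(Z_1),\Phi(Z_2)\rangle,
\]
where $\Phi$ maps into the unit sphere of a real separable Hilbert space. MLP's Lemma 1 states that, for integrable $a(Z)$,
\begin{equation}\label{inj}
\E[a(Z)\Phi(Z)]=0\quad\Longleftrightarrow\quad a(Z)=0\ \text{a.s.}
\end{equation}
Put $\mu(\beta)=\E[U(\beta)\Phi(Z)]$. Under the null hypothesis, estimation shifts the mean of the statistic by the increment $\mu(\hb)-\mu(\beta_0)$. Increments are much easier to estimate than $\mu$ itself. Two plausible fits disagree on about $\sqrt n$ signs, so the error is about $n^{-3/4}$ whatever the law. We do not know which increment is the relevant one, so we project out all plausible ones.

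Let $\ell=\log n$, and set
\begin{equation}\label{tune}
m=\lfloor n/\ell\rfloor,\qquad \rho=\ell/\sqrt m,\qquad \eta=\ell\sqrt{\rho/m}.
\end{equation}
The first $m$ observations form a pilot sample, with empirical mean $\Pp_m$. The empirical mean of the full sample is $\Pp_n$.
\begin{enumerate}
\item Let $\hb$ minimize
\[
Q_m(\beta)=\sup_{b\in B}\big|\Pp_m[U(\beta)\,\mathrm{sign}\{g(Z;b)-g(Z;\beta)\}]\big|,
\]
which takes finitely many values. Let $\widehat B=\{\beta:\Pp_m|U(\beta)-U(\hb)|\le\rho\}$.
\item Let $\widehat V$ be a linear subspace of least dimension that is within distance $2\eta$ of each vector $\Pp_m[\{U(\beta)-U(\hb)\}\Phi(Z)]$, $\beta\in\widehat B$. Let $\hA$ be the orthogonal projection onto $\widehat V^\perp$.
\item With $N=n-m$ and an independent standard normal $\zeta$, compute
\[
S_n=N^{-1/2}\sum_{i>m}U_i(\hb)\hA\Phi(Z_i),\qquad T_n=(1+\|S_n\|^2)^{1/2}+\zeta/\ell.
\]
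Define $S_n^*$ and $T_n^*$ likewise, with independent centered Bernoulli$(\tau)$ variables in place of the $U_i(\hb)$. Let $c^*$ be the $(1-\alpha)$-quantile of $T_n^*$ given the data.
\item Reject if $T_n>c^*$ or if
\begin{equation}\label{guard}
\inf_{\beta\in B}\|\Pp_n[U(\beta)\Phi(Z)]\|>\ell/\sqrt n.
\end{equation}
\end{enumerate}
Call this test $\varphi_n^\circ$. Step 1 adapts regression depth (Rousseeuw and Hubert, 1999) and the estimator of Yatracos (1985). Step 2 is a derivative-free form of the projection of Neyman (1959), which Escanciano and Goh (2014) carry out with an estimated density. It ranges over a confidence set, an idea of Berger and Boos (1994). Rule (\ref{guard}) is a power enhancement in the sense of Fan et al.\ (2015).

The method rests on the next lemma. Its constants $C,c>0$ depend only on the VC index.

\begin{lem}\label{key}
Let Assumption \ref{A1} hold, and let $P$ and $\beta_0$ satisfy $\E|a_{\beta_0}(Z)|\le\rho/4$. With probability at least $1-C\exp(-c\ell^2)$ the pilot sample is such that, with $\hb$ held fixed in the expectations,
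\[
\beta_0\in\widehat B,\qquad \E|U(\hb)-U(\beta_0)|\le2\rho,\qquad \|\hA\{\mu(\hb)-\mu(\beta_0)\}\|\le3\eta.
\]
\end{lem}
\begin{proof}
We use the deviation bounds (a)--(c) of Lemma \ref{dev} below. By (a), $Q_m(\beta_0)\le\rho/2$. Whenever $U(\hb)-U(\beta_0)$ is nonzero, it has the sign of $g(Z;\hb)-g(Z;\beta_0)$. Therefore
\[
\Pp_m|U(\hb)-U(\beta_0)|\le Q_m(\hb)+Q_m(\beta_0)\le2Q_m(\beta_0)\le\rho.
\]
This is the first claim, and (b) gives the second. By (c), $\mu(\beta_0)-\mu(\hb)$ is within $\eta$ of one of the vectors in Step 2, hence within $3\eta$ of $\widehat V$.
\end{proof}

\subsection{Behavior under the Null Hypothesis}

\begin{theor}\label{level}
Under Assumption \ref{A1}, $\D(\varphi_n^\circ)\le Cn^{-1/2}(\log n)^7$, where $C$ depends only on the VC index.
\end{theor}

The errors may be discrete, the parameter need not be identified, and the number of covariates enters only through the VC index.

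Smoothing does not give this uniformity. Consider MLP's statistic for a constant median, with $Z=W$ uniform on $[0,1]$, $h\to0$ and $nh^2\to\infty$. Let $Y$ be a fair sign times a magnitude that is uniform on $(0,1)$ if $W\le\gamma_n$ and on $(1,2)$ otherwise. Choose $\gamma_n$ with $\sqrt n\gamma_n\to\infty$, $\gamma_n=o(h)$ and $\gamma_n\sqrt{nh}\to0$. Centering at the sample median changes a number of signs of exact order $\sqrt n$ in probability. They all change in the same direction and, with probability tending to one, all have $W_i\le\gamma_n$. Products of two changes contribute a positive term of order $n$ to $\sum_{i\ne j}U_i(\hb)U_j(\hb)K((W_i-W_j)/h)$. The remaining terms are $O_{\Pp}(n\sqrt h+n\gamma_n\sqrt{nh})=o_{\Pp}(n)$. The normalization is of order $n\sqrt h$, so with normal critical values the rejection probability tends to one along these null laws.

\subsection{Behavior under Local Alternatives}

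Let $P_r$ be the law of $(Y,Z)$ when
\[
Y=g(Z;\beta_0)+r\delta(Z)+\varepsilon,\qquad \Pp(\varepsilon\le0\mid Z)=\tau.
\]
Regularity is needed only to describe power.

\begin{assumption}\label{A2}
(a) $B\subset\mathbb R^p$ is compact and convex, $\beta_0$ is an interior point, and $g(Z;\beta)=g(Z;\beta_0)$ a.s.\ only if $\beta=\beta_0$. The gradient in $\beta$ satisfies $\|\dot g(z;\beta)\|\le\bar g(z)$ and $\|\dot g(z;\beta)-\dot g(z;b)\|\le\bar g(z)\|\beta-b\|$, with $\E\bar g^2(Z)<\infty$. The components of $\dot g=\dot g(Z;\beta_0)$ are linearly independent.

(b) The error has a uniformly bounded conditional density $f(\cdot\mid z)$, with $f_0(z)=f(0\mid z)>0$ and $|f(u\mid z)-f_0(z)|\le C|u|$.

(c) $\E\delta^2(Z)<\infty$, and the efficient information
\[
\Inf=\min_{b\in\mathbb R^p}\frac{\E[f_0^2(Z)\{\delta(Z)-\dot g'b\}^2]}{\tau(1-\tau)}
\]
is positive.
\end{assumption}
These conditions follow from those of MLP when $f_0>0$. Define
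\[
Jb=\E[f_0(Z)\,\dot g'b\,\Phi(Z)],\qquad e_\delta=\E[f_0(Z)\delta(Z)\Phi(Z)],
\]
and let $A$ be the orthogonal projection onto the complement of the range of $J$. Let $\mathbb G$ be centered Gaussian with covariance $\tau(1-\tau)\E[A\Phi(Z)\otimes A\Phi(Z)]$, and let $c_\alpha$ be the $(1-\alpha)$-quantile of $\|\mathbb G\|$.

\begin{theor}\label{power}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $r_n\to0$.

(i) If $\sqrt nr_n\to t$, the power of $\varphi_n^\circ$ under $P_{r_n}$ tends to
\[
\pi(t)=\Pp(\|\mathbb G+tAe_\delta\|>c_\alpha).
\]
The function $\pi$ is even and analytic, $\pi''(0)>0$, and $\pi(t)>\alpha$ for $t\ne0$.

(ii) If $nr_n^2\to\infty$, the power tends to one.
\end{theor}

The limit $\pi$ is the local power of the infeasible test that uses $A$, and hence $f_0$, in place of $\hA$ on the whole sample. Part (ii) replaces MLP's condition $nr_n^2h^{1/2}\to\infty$.

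\section{The Price of Pivotality}

The lower bounds below apply to all tests, including those that use the magnitudes of the residuals, resampling or randomization.

\begin{assumption}\label{A3}
Assumption \ref{A2} holds with $\bar g$ and $\delta$ bounded and $f_0$ bounded away from zero. One coordinate of $\beta$ is an additive intercept.
\end{assumption}

\subsection{Polynomial Accuracy}

\begin{theor}\label{order}
Let $k\ge1$ be an integer.

(i) Let Assumption \ref{A3} hold, and let $r\mapsto P_r$ be differentiable in quadratic mean at $0$. If $\D(\varphi_n)=o\{n^{-k/4}(\log n)^{-3k}\}$, then for every $t$
\[
\limsup_n\big|\E_{P_{t/\sqrt n}}\varphi_n-\alpha\big|\le\sum_{j>k}\frac{(C|t|)^j}{\sqrt{j!}},
\]
where $C$ depends on neither $k$ nor the tests.

(ii) Under Assumptions \ref{A1} and \ref{A2}, there are tests with distortion $O\{n^{-k/4}(\log n)^{7k/2}\}$ whose power under $P_{t/\sqrt n}$ has a limit $\pi_k(t)$ such that $\pi_k(t)-\alpha\sim c_kt^k$ as $t\to0$, with $c_k>0$, and $\pi_k(t)\to1$ as $t\to+\infty$. For even $k$ the tests depend on neither $P_0$ nor $\delta$.
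\end{theor}

For $k=2$, part (i) shows that no test with distortion $o\{n^{-1/2}(\log n)^{-6}\}$ has the local power of $\varphi_n^\circ$. Theorem \ref{level} is therefore optimal up to logarithms. For one-sided tests whose local power has a nonzero slope, the limit is $n^{-1/4}$. A test whose distortion is below every power of $n$ has no power at the root-$n$ scale.

\subsection{The Sharp Detection Boundary}

\begin{theor}\label{sharp}
Let $\Lambda_n\to\infty$ with $\Lambda_n=n^{o(1)}$.

(i) Under Assumption \ref{A3}, if $\D(\varphi_n)\le n^{-\Lambda_n}$ and $\limsup nr_n^2\Inf/\Lambda_n<8$, the power of $\varphi_n$ under $P_{r_n}$ tends to $\alpha$.

(ii) Under Assumption \ref{A1}, for each $\kappa>8$ there are tests with $\D(\varphi_n)\le n^{-\Lambda_n}$ for large $n$ and the following property. For every $P_0$ and $\delta$ satisfying Assumption \ref{A2}, the power under $P_{r_n}$ tends to one whenever $r_n\to0$ and $\liminf nr_n^2\Inf/\Lambda_n\ge\kappa$.
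\end{theor}

A single omnibus test thus approaches the boundary in all directions. The obvious way to reach distortion $n^{-\Lambda_n}$ is to reject with probability $\alpha$ at random, and also when a conservative test of level $n^{-\Lambda_n}$ rejects. In a Gaussian shift model this needs a squared signal of about $2\Lambda_n\log n$, which exceeds the boundary by the factor $(\log n)/4$.

The null laws used in the two lower bounds have a density that is uniformly $1+o(1)$ with respect to $P_0$ or $P_{r_n}$. Bounding the error density above and below near the quantile would therefore not remove the obstruction. At zero distortion the obstruction is complete.

\begin{theor}\label{exact}
Suppose that the model contains $g(\cdot;\beta_0)+s$ for some $\beta_0$ and all small $|s|$. If $\D(\varphi_n)=0$ for some $n$, then $\E_P\varphi_n=\alpha$ for every law $P$ under which $Y$ has a conditional density given $Z$.
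\end{theor}

Our constructions show what is attainable. Their tuning is chosen for short proofs, and we make no claim about computing time or small-sample performance. The exact logarithmic factors in Theorem \ref{order}, and the boundary when $\Lambda_n$ grows like a power of $n$, remain open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Andrews, D.W.K. (2012). Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper 1815R.

Bahadur, R.R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37.

Berger, R.L. and D.D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89.

Bierens, H.J. and D.K. Ginther (2001). Integrated conditional moment testing of quantile regression models. \emph{Empirical Economics} 26.

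Chernozhukov, V., C. Hansen and M. Jansson (2009). Finite sample inference for quantile regression models. \emph{J. Econometrics} 152.

Conde-Amboage, M., C. S\'anchez-Sellero and W. Gonz\'alez-Manteiga (2015). A lack-of-fit test for quantile regression models with high-dimensional covariates. arXiv:1502.05815.

Coudin, E. and J.-M. Dufour (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. \emph{Econometrics J.} 12.

Escanciano, J.C. and S.C. Goh (2014). Specification analysis of linear quantile models. \emph{J. Econometrics} 178.

Fan, J., Y. Liao and J. Yao (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83.

Feng, X., X. He and J. Hu (2011). Wild bootstrap for quantile regression. \emph{Biometrika} 98.

He, X. and L.-X. Zhu (2003). A lack-of-fit test for quantile regression. \emph{J. Amer. Statist. Assoc.} 98.

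Horowitz, J.L. and V.G. Spokoiny (2002). An adaptive, rate-optimal test of linearity for median regression models. \emph{J. Amer. Statist. Assoc.} 97.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.} 38.

Koenker, R. and G. Bassett (1978). Regression quantiles. \emph{Econometrica} 46.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

Lin, X. and X. Song (2026). Uniform inference for parameters identified by conditional quantile restrictions. arXiv:2609.23303.

Linnik, Yu.V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.

Maistre, S., P. Lavergne and V. Patilea (2014). Powerful nonparametric checks for quantile regression. arXiv:1404.0216.

Mhaskar, H.N. and E.B. Saff (1984). Extremal problems for polynomials with exponential weights. \emph{Trans. Amer. Math. Soc.} 285.

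Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In \emph{Probability and Statistics: The Harald Cram\'er Volume}. Wiley.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. \emph{Ann. Statist.} 40.

Rousseeuw, P.J. and M. Hubert (1999). Regression depth. \emph{J. Amer. Statist. Assoc.} 94.

Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.

}

\section{Proofs}

The positive constants $C$ and $c$ may vary between occurrences. Lemmas \ref{key}, \ref{dev} and \ref{geom} hold, with the same proofs, for any $\ell\ge\log n$ in (\ref{tune}) such that $\ell=n^{o(1)}$. We use this for Theorem \ref{sharp}. In all cases $\rho\sim\ell^{3/2}n^{-1/2}$, $\eta=n^{-3/4+o(1)}$ and $\rho^2=o(\eta)$. Write $\Delta(\beta,b)=\E|U(\beta)-U(b)|$. The letter $h$ no longer denotes a bandwidth.

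\subsection{Proof of Theorem \ref{level}}

\begin{lem}\label{dev}
Under Assumption \ref{A1}, for any law $P$ and any fixed $\beta_0$, the following hold with probability at least $1-C\exp(-c\ell^2)$, for all $\beta,b\in B$:

(a) $\big|(\Pp_m-P)[U(\beta_0)\,\mathrm{sign}\{g(Z;b)-g(Z;\beta_0)\}]\big|\le\rho/4$;

(b) $\big|\Pp_m|U(\beta)-U(b)|-\Delta(\beta,b)\big|\le\rho/4$;

(c) $\|(\Pp_m-P)[\{U(\beta)-U(b)\}\Phi(Z)]\|\le\eta$ if $\Delta(\beta,b)\le2\rho$;

(d) $\|(\Pp_n-P)[U(\beta)\Phi(Z)]\|\le\ell/\sqrt n$.
\end{lem}
\begin{proof}
We use Theorem 3.5 of Pinelis (1994): for vectors $x_i$ in a Hilbert space and independent fair signs $\sigma_i$,
\[
\Pp\Big(\Big\|\sum\sigma_ix_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum\|x_i\|^2}\Big).
\]
Consider a class of Hilbert-valued functions $F$ with $\|F\|\le1$ and $\E\|F\|^2\le v$, having at most $Cm^C$ restrictions to any $2m$ points. Let $\Pp_m'$ come from an independent sample. If $mt^2\ge2v$, Chebyshev's inequality gives
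\[
\Pp(\sup\|(\Pp_m-P)F\|>2t)\le2\,\Pp(\sup\|(\Pp_m-\Pp_m')F\|>t).
\]
Exchange paired observations at random and apply Pinelis's inequality given the double sample. The right side is then at most
\[
2\,\Pp\big(\sup(\Pp_m+\Pp'_m)\|F\|^2>4v\big)+Cm^C\exp\{-mt^2/(16v)\}.
\]
All four classes have polynomially many restrictions by Sauer's lemma. For (a), apply it to the open and closed subgraphs at the points $(z_i,g(z_i;\beta_0))$. For (a), (b) and (d), take $v=1$, with $n$ in place of $m$ in (d), so that the first term vanishes. For (c), take $v=2\rho$ and bound the first term by (b). In each case $mt^2/v\ge\ell^2/64$, and $\ell\ge\log n$ absorbs the polynomial factor. Bounded values of $\ell$ are covered by enlarging $C$.
\end{proof}

Let $P\in\mathcal P_0$. By (d), the event (\ref{guard}) has probability at most $C\exp(-c\ell^2)$. Fix a pilot sample as in Lemma \ref{key}. Since $a_{\beta_0}=0$,
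\begin{equation}\label{small}
\E|a_{\hb}(Z)|\le2\rho,\qquad\|\hA\mu(\hb)\|\le3\eta.
\end{equation}
Condition also on $Z_{m+1},\dots,Z_n$, which fixes $c^*$. The function
\[
G(x)=\Pp\{(1+\|x\|^2)^{1/2}+\zeta/\ell>c^*\}
\]
has derivatives of orders $j=1,2,3$ bounded by $C\ell^j$, and $\E G(S_n^*)=\alpha$.

Put $a_i=a_{\hb}(Z_i)$, $x_i=N^{-1/2}\hA\Phi(Z_i)$ and $\theta=\sum a_ix_i$. Let $\Xi=\sqrt{\tau(1-\tau)}\sum\gamma_ix_i$, where the $\gamma_i$ are independent standard normal. The variables $U_i(\hb)-a_i$ are independent, centered and bounded by one, and their variances are within $|a_i|$ of $\tau(1-\tau)$. Replacing them one at a time by $\sqrt{\tau(1-\tau)}\gamma_i$ in a third-order Taylor expansion gives
\[
|\E G(S_n)-\E G(\theta+\Xi)|\le C\ell^2N^{-1}\sum|a_i|+C\ell^3N^{-1/2}.
\]
Likewise $|\E G(S_n^*)-\E G(\Xi)|\le C\ell^3N^{-1/2}$. The map $\theta\mapsto\E G(\theta+\Xi)$ is even, so
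\begin{equation}\label{even}
|\E G(\theta+\Xi)-\E G(\Xi)|\le C\ell^2\|\theta\|^2.
\end{equation}
Now average over the $Z_i$. By (\ref{small}), $\E\|\theta\|^2\le9N\eta^2+2\rho$. The total error is at most
\[
C\{\ell^2N\eta^2+\ell^2\rho+\ell^3N^{-1/2}+\exp(-c\ell^2)\}\le C\ell^{13/2}n^{-1/2}.\quad\rule{0.5em}{0.5em}
\]

\subsection{Proof of Theorem \ref{power}}

We first show that Step 2 recovers the projection $A$. Write $\mu_r$ for $\mu$ under $P_r$.

\begin{lem}\label{geom}
Under Assumptions \ref{A1} and \ref{A2}, $Ae_\delta\ne0$. For $r=r_n\to0$, the following hold with $P_r$-probability tending to one.

(a) If $|r|>\ell^{5/4}n^{-1/2}$, then (\ref{guard}) occurs.

(b) If $|r|\le\ell^{5/4}n^{-1/2}$, then
\[
\Delta(\hb,\beta_0)\le2\rho,\qquad\|\hA-A\|\le C\eta/\rho,\qquad\|\hA\mu_r(\hb)+rAe_\delta\|\le C\eta.
\]
\end{lem}
\begin{proof}
Under $P_r$, $a_\beta(Z)$ is the integral of $f(\cdot\mid Z)$ from $0$ to $g(Z;\beta)-g(Z;\beta_0)-r\delta(Z)$. Hence
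\begin{equation}\label{expand}
\mu_r(\beta)=J(\beta-\beta_0)-re_\delta+O(\|\beta-\beta_0\|^2+r^2).
\end{equation}
Also $\E|a_{\beta_0}|\le C|r|$, $\|\mu_r(\beta)-\mu_0(\beta)\|\le C|r|$ and $\Delta(\beta,b)\le C\|\beta-b\|$. By (\ref{inj}) and $f_0>0$, the map $J$ is injective, $Ae_\delta\neq0$, and the continuous function $\mu_0$ vanishes only at $\beta_0$. Compactness and (\ref{expand}) give $\|\mu_0(\beta)\|\ge c\|\beta-\beta_0\|$ on $B$.

(a) For a large constant $C_1$, we have $\|\mu_r(\beta)\|\ge|r|$ when $\|\beta-\beta_0\|\ge C_1|r|$. For the other $\beta$, (\ref{expand}) gives $\|\mu_r(\beta)\|\ge|r|\|Ae_\delta\|-O(r^2)$. So $\inf_\beta\|\mu_r(\beta)\|\ge c|r|>2\ell/\sqrt n$ for large $n$. Apply Lemma \ref{dev}(d).

(b) Here $r=o(\rho)$, so Lemma \ref{key} applies. Work on the event of Lemma \ref{dev}. For $\beta\in\widehat B$,
\[
4\rho\ge\Delta(\beta,\beta_0)\ge\|\mu_r(\beta)-\mu_r(\beta_0)\|\ge c\|\beta-\beta_0\|-C|r|.
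\]
Thus $\widehat B$ lies in a ball of radius $C\rho$ about $\beta_0$. It contains a ball of radius $c\rho$ about $\hb$, by the Lipschitz bound on $\Delta$ and Lemma \ref{dev}(b). By (\ref{expand}) and Lemma \ref{dev}(c), the vector indexed by $\beta$ in Step 2 is within $\eta+C\rho^2\le2\eta$ of $J(\beta-\hb)$.

The range of $J$ is therefore a candidate in Step 2, and $\dim\widehat V\le p$. Conversely, $c\rho Jb$ is within $4\eta$ of $\widehat V$ for every unit vector $b$. So every unit vector of the $p$-dimensional range of $J$ is within $C\eta/\rho=o(1)$ of $\widehat V$. It follows that $\dim\widehat V=p$ and $\|\hA-A\|\le C\eta/\rho$. Finally, Lemma \ref{key} and (\ref{expand}) give
\[
\hA\mu_r(\hb)=-r\hA e_\delta+O(\eta+r^2)=-rAe_\delta+O(\eta).
\]
\end{proof}

By part (a) and passage to subsequences, we may assume $|r_n|\le\ell^{5/4}n^{-1/2}$. Given the pilot sample, $U(\hb)$ differs from $\I\{\varepsilon\le0\}-\tau$ with probability $O(\rho)$. Making this replacement changes the centered version of $S_n$ by $o(1)$ in conditional mean square. Part (b), the relation $\sqrt n\eta\to0$ and the central limit theorem in Hilbert space give
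\[
S_n+\sqrt Nr_nAe_\delta\ \Rightarrow\ \mathbb G.
\]
Two conditionally independent copies of $S_n^*$ converge jointly to independent copies of $\mathbb G$. Hence the conditional law of $T_n^*$ converges in probability to that of $(1+\|\mathbb G\|^2)^{1/2}$. Since $Ae_\delta\ne0$, $\mathbb G$ is not zero, and the distribution function of $\|\mathbb G\|$ is continuous and strictly increasing on $[0,\infty)$. So $c^*\to(1+c_\alpha^2)^{1/2}$ in probability. This proves (ii). It also gives the limit in (i), because there the left side of (\ref{guard}) is $O_{\Pp}(n^{-1/2})$.

Write $\mathbb G=\sum\sqrt{\lambda_j}\gamma_ju_j$, with $\lambda_j>0$ and $u_j$ orthonormal. The functions $\{\tau(1-\tau)/\lambda_j\}^{1/2}\langle A\Phi(Z),u_j\rangle$ are orthonormal in $L^2$. By Bessel's inequality for $f_0\delta$, we have $Ae_\delta=\sum\sqrt{\lambda_j}b_ju_j$ with $0<\sum b_j^2<\infty$. With $\mathcal R=\{\|\mathbb G\|>c_\alpha\}$,
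\[
\pi(t)=\Pp\Big\{\sum\lambda_j(\gamma_j+tb_j)^2>c_\alpha^2\Big\}=\E\Big[\I_{\mathcal R}\exp\Big(t\sum b_j\gamma_j-\frac{t^2}2\sum b_j^2\Big)\Big].
\]
The first form is even and nondecreasing in $|t|$. The second is analytic, and by symmetry it gives $\pi''(0)=\sum b_j^2\,\mathrm{Cov}(\I_{\mathcal R},\gamma_j^2)$. Each covariance is positive, since $\Pp(\mathcal R\mid\gamma_j^2)$ is nondecreasing and not constant. \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{order}}

We begin with the construction behind all three lower bounds. If $u$ is centered under a law $R$, the elementary symmetric polynomial of degree $j$ in $u_1,\dots,u_n$ has second moment $\binom nj\|u\|^{2j}$, where the norm is that of $L^2(R)$. So for any test
\begin{equation}\label{coef}
\E_R\Big[(\varphi_n-\alpha)\prod_{i\le n}(1+zu_i)\Big]=\sum_{j\le n}c_jz^j,\qquad|c_j|\le\frac{(\sqrt n\|u\|)^j}{\sqrt{j!}}.
\end{equation}

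Let $0<f_-\le f_0\le f_+$, and let
\[
0<w\le w_n=\min(\tau,1-\tau)/(8f_+\sqrt n).
\]
Let $\beta^*$ be such that $g(\cdot;\beta^*)+s$ is in the model for $|s|\le w$, and put $\xi=Y-g(Z;\beta^*)$. Call a law $R$ \emph{flat} if $R(\xi\le0\mid Z)=\tau$ and $\xi$ has conditional density $f_0(Z)$ on $[-w,w]$. Call $h\in L^2(R)$ a \emph{tilt} if $h\ge-1$, $\E_R[h\mid Z]=0$ and $h=0$ on $\{|\xi|\le w\}$. Put $H(Z)=\E_R[h\I\{\xi<-w\}\mid Z]$.

\begin{lem}\label{zigzag}
Let $R$ be flat and $h$ a tilt. Let $d\ge1$ be an integer, and let $0<\lambda_0\le1/2$ satisfy $4\lambda_0d^2\|H\|_\infty\le wf_-$. There is a law $\widetilde R$, under which $h$ has the same distribution as under $R$, such that for every test the polynomial
\[
\Psi(z)=\E_{\widetilde R}\Big[(\varphi_n-\alpha)\prod_{i\le n}(1+zh_i)\Big]
\]
has the following properties.

(a) $|\Psi(\lambda)|\le2\D(\varphi_n)+2^{1-d}\I\{d<n\}$ for $0\le\lambda\le\lambda_0$.

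(b) For every real $\lambda$ with $1+\lambda h\ge0$,
\[
|\E_{(1+\lambda h)R}\,\varphi_n-\alpha-\Psi(\lambda)|\le2\lambda_0d^2\|h\|\{n/(wf_-)\}^{1/2}.
\]
\end{lem}
\begin{proof}
Cut $[-w,w]$ into $4d^2$ equal intervals. Let $\Gamma$ vanish outside $[-w,w]$ and run linearly, on successive intervals, from $0$ to $\lambda_0$ and back. Its slope there is $\pm2\lambda_0d^2/w$. Define
\[
\frac{d\widetilde R}{dR}=1-\frac{H(Z)\Gamma'(\xi)}{f_0(Z)}\ge\frac12.
\]
This only moves mass within $\{|\xi|\le w\}$, given $Z$. The $\chi^2$ divergence of $(1+\lambda h)\widetilde R$ from $(1+\lambda h)R$ equals $8\lambda_0^2d^4\E[H^2/f_0]/w$. Since $\E H^2\le\|h\|^2$, Pinsker's inequality gives (b).

For (a), let
\[
u=f_0(Z)\left[\frac{\I\{\xi>w\}}{1-\tau-f_0(Z)w}-\frac{\I\{\xi<-w\}}{\tau-f_0(Z)w}\right].
\]
It is conditionally centered, and $w|u|\le1/(7\sqrt n)$. Fix $\lambda\in[0,\lambda_0]$. For $|s|\le w$, $R_s=(1+\lambda h+su)\widetilde R$ is a probability law, and
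\[
R_s(\xi\le x\mid Z)=\tau+f_0(Z)(x-s)+H(Z)\{\lambda-\Gamma(x)\},\qquad|x|\le w.
\]
Taking $x=s$ shows that $R_s\in\mathcal P_0$ whenever $\Gamma(s)=\lambda$. Every point of $[-w,w]$ is within $w/(2d^2)$ of such an $s$.

Apply (\ref{coef}) to $u/(1+\lambda h)$ under $R_0$. On $[-w,w]$, the term of degree $j$ of the polynomial $s\mapsto\E_{R_s}\varphi_n-\alpha$ is at most $2^{-j}$ in absolute value. Its truncation $\mathsf p$ at degree $d$ therefore satisfies $|\mathsf p(s)|\le\D(\varphi_n)+2^{-d}\I\{d<n\}$ when $\Gamma(s)=\lambda$. Markov's polynomial inequality states that $\|\mathsf p'\|_\infty\le d^2\|\mathsf p\|_\infty/w$ on $[-w,w]$. Hence
\[
\|\mathsf p\|_\infty\le\D(\varphi_n)+2^{-d}\I\{d<n\}+\|\mathsf p\|_\infty/2.
\]
Since $\mathsf p(0)=\Psi(\lambda)$, (a) follows.
\end{proof}

We also need to flatten a given law $P$. Suppose that, uniformly, $P(\xi\le0\mid Z)=\tau+o(1)$ and the conditional density of $\xi$ on $[-w,w]$ is $f_0(Z)+O(\omega)$, with $\omega\to0$. Reset this density to $f_0(Z)$ on $[-w,w]$, and rescale it on each outer half-line so as to preserve $P(\xi\le0\mid Z)$. The scale factors are $1+O(w\omega)$. The resulting law $P^\flat$ satisfies
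\begin{equation}\label{flat}
\|dP^\flat/dP-1\|_\infty=O(\omega),\qquad\chi^2(P^\flat,P)=O(w\omega^2).
\end{equation}

\medskip\noindent\emph{Part (i).} Take $\beta^*=\beta_0$, $w=w_n$ and $R=P_0^\flat$, so that $\omega=w$. The score $\dot s$ of $P_r$ at $0$ satisfies $\E[\dot s\mid Z]=0$, because the law of $Z$ is fixed. Truncate $\dot s$ at $\pm n^{1/4}/2$. On $\{|\xi|>w\}$ subtract its $R$-mean given $Z$ and this event, and set it to zero elsewhere. Call the result $\sqrt nh$. Then $h$ is a tilt, $\|h\|_\infty\le n^{-1/4}$, and $\sqrt nh\to\dot s$ in $L^2(P_0)$.

By (\ref{flat}), for fixed $t$ the square root of the $P_0$-density of $(1+th)R$ is $1+t\dot s/(2\sqrt n)+o(n^{-1/2})$ in $L^2(P_0)$. So this law is at Hellinger distance $o(n^{-1/2})$ from $P_{t/\sqrt n}$, and the total variation between their $n$-fold products tends to zero.

Apply Lemma \ref{zigzag} with $d=\lceil k\log n\rceil$ and $\lambda_0=n^{-1/4}(\log n)^{-3}$. Its condition holds for large $n$, and the bound in (b) is $O(1/\log n)$. Thus
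\[
\E_{P_{t/\sqrt n}}\varphi_n-\alpha=\Psi(t)+o(1).
\]
By (\ref{coef}), the coefficients of $\Psi$ satisfy $|c_j|\le C^j/\sqrt{j!}$. By (a), $\Psi=o(\lambda_0^k)$ uniformly on $[0,\lambda_0]$. The same is then true of $\sum_{j\le k}c_j\lambda^j$, since the rest is $O(\lambda_0^{k+1})$. All norms on polynomials of degree $k$ are equivalent, so $c_j\lambda_0^j=o(\lambda_0^k)$ for $j\le k$. These coefficients tend to zero, which proves (i).

\medskip\noindent\emph{Part (ii).} For $k=2$ use $\varphi_n^\circ$. For $k=1$, replace $(1+\|S_n\|^2)^{1/2}$ in Step 3 by $\langle S_n,v\rangle$, where $v$ is a unit vector with $\langle Ae_\delta,v\rangle<0$. The proof of Theorem \ref{level} is unchanged, except that the bound in (\ref{even}) becomes $C\ell\|\theta\|$. The distortion is $O(\ell^{13/4}n^{-1/4})$. By the proof of Theorem \ref{power}, the local power is that of a one-sided Gaussian test with shift $ct$, $c>0$.

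For general $k$, cut the sample into $\lceil k/2\rceil$ blocks of equal size, discarding any remainder. Apply $\varphi^\circ$ to $\lfloor k/2\rfloor$ blocks, and the one-sided test to the remaining block if there is one. Denote these tests by $\varphi^{(j)}$, and set
\[
\varphi_n=\alpha+(1-\alpha)\prod_j\frac{\varphi^{(j)}-\alpha}{1-\alpha}.
\]
Each factor lies in $[-\alpha/(1-\alpha),1]$. This interval is closed under multiplication because $\alpha\le1/2$, so $0\le\varphi_n\le1$. By independence the same product formula holds for the expectations, under every law. All the claims follow. \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{sharp}}

Write $\Lambda=\Lambda_n$ and $r=r_n$, and from now on let $\ell=\Lambda\log n$.

\medskip\noindent\emph{Part (i).} Fix $\kappa$ strictly between $\limsup nr^2\Inf/\Lambda$ and $8$. Let $b^*$ attain the minimum defining $\Inf$, and take $\beta^*=\beta_0+rb^*$ and $w=w_n$. Uniformly in $Z$,
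\[
H(Z):=P_r(\xi\le0\mid Z)-\tau=-rf_0(Z)\{\delta(Z)-\dot g'b^*\}+O(r^2).
\]
By (\ref{flat}) with $\omega=w+|r|$, we have $n\chi^2(P_r^\flat,P_r)=O(w\Lambda)\to0$. So we may replace $P_r$ by $P_r^\flat$. Rescaling the outer half-lines once more gives a flat law $R$ with $P_r^\flat=(1+h)R$, where
\[
h=H(Z)\left[\frac{\I\{\xi<-w\}}{\tau-f_0(Z)w}-\frac{\I\{\xi>w\}}{1-\tau-f_0(Z)w}\right].
\]
This is a tilt, with $\|h\|_\infty=O(|r|)$ and $\|h\|^2=\{1+o(1)\}r^2\Inf$.

Apply Lemma \ref{zigzag} with $d=\lceil2\ell\rceil$ and $\lambda_0=n^{-1/4}\ell^{-3}$. Its condition holds for large $n$, and the bound in (b) is $O(\sqrt\Lambda/\ell)\to0$. It remains to show that $\Psi(1)\to0$, given that $|\Psi|\le4n^{-\Lambda}$ on $[0,\lambda_0]$.

For $z=x+iy$ with $|z|\le2$, and large $n$,
\[
|1+zh|\le1+xh+\frac{y^2h^2}{2(1+xh)}.
\]
Therefore $|\Psi(z)|\le(\E|1+zh|)^n\le\exp(\kappa\Lambda y^2/2)$. The entire function $\Theta(z)=\Psi(z)\exp\{\kappa\Lambda(z^2-1)/4\}$ thus satisfies $\Theta(1)=\Psi(1)$ and
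\[
|\Theta|\le4n^{-\Lambda}\ \text{on }[0,\lambda_0],\qquad|\Theta(z)|\le\exp\{\kappa\Lambda(|z|^2-1)/4\}\ \text{for }|z|\le2.
\]
Choose $\vartheta\in(\kappa/2,4)$, and then $\varrho\in(1,2)$ so close to one that $\kappa(\varrho^2-1)/4<\vartheta\log\varrho$. Let $k=\lceil\vartheta\Lambda\rceil$, and interpolate $\Theta$ at the nodes $z_j=j\lambda_0/k$, $1\le j\le k$. By Lagrange's formula and $k/\lambda_0=n^{1/4+o(1)}$, the modulus of the interpolant at $1$ is at most
\[
4n^{-\Lambda}(k/\lambda_0)^k=n^{-\{1-\vartheta/4-o(1)\}\Lambda}\to0.
\]
By Hermite's formula, the interpolation error at $1$ is
\[
\left|\frac1{2\pi i}\oint_{|z|=\varrho}\frac{\Theta(z)}{z-1}\prod_{j\le k}\frac{1-z_j}{z-z_j}\,dz\right|\le\frac{\varrho}{\varrho-1}\,\frac{\exp\{\kappa\Lambda(\varrho^2-1)/4\}}{(\varrho-\lambda_0)^k}\to0.
\]
This proves (i).

\medskip\noindent\emph{Part (ii).} We first solve the problem for coin flips. The next proof rederives the weighted polynomial bound of Mhaskar and Saff (1984). It then uses a duality between moment matching and polynomial approximation, of the kind found in Lepski et al.\ (1999).

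\begin{lem}\label{coins}
Fix $\gamma>0$. For all large $k$ and all $M\ge k^5$, there is a function $F$ with values in $[0,1]$, equal to one on $\mathcal A=\{|x|\ge(1+\gamma)\sqrt{2k}\}$, with the following property. If $B_1,\dots,B_M$ are independent signs with mean $b$, and $\sqrt M|b|\le1/2$, then $\bar B=M^{-1/2}\sum B_i$ satisfies
\[
|\E F(\bar B)-\alpha|\le2(\sqrt M|b|)^{k+1}.
\]
\end{lem}
\begin{proof}
Let $x_0=\sqrt{2k}$, and let $\mathsf p$ be a real polynomial of degree at most $k$ with $\max_{|x|\le x_0}|\mathsf p(x)|e^{-x^2/2}=1$. Put $z=x_0(v+1/v)/2$. The function $\mathsf p(z)v^{-k}\exp\{-k(1+v^{-2})/2\}$ is analytic on $|v|\ge1$, including infinity. On $|v|=1$ its modulus is $|\mathsf p(z)|e^{-z^2/2}\le1$. The maximum principle gives
\begin{equation}\label{mrs}
|\mathsf p(z)e^{-z^2/2}|\le|v|^k\exp\{k\,\mathrm{Re}(v^{-2}-v^2)/4\},\qquad|v|\ge1.
\end{equation}
At $v=\pm e^y$ the bound is $\exp\{-k(\sinh2y-2y)/2\}$, while $z^2=2k\cosh^2y$. Hence $|\mathsf p(x)|e^{-x^2/2}\le e^{-cx^2}$ on $\mathcal A$, with $c=c(\gamma)$.

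For $|v|\le1+1/k$ the right side of (\ref{mrs}) is bounded by an absolute constant. These $v$ cover all $z$ within $1/(4k^2)$ of $[-x_0,x_0]$. By Cauchy's estimate, the derivative of $\mathsf p(x)e^{-x^2/2}$ is $O(k^2)$ on $[-x_0,x_0]$. So $|\mathsf p(x)|e^{-x^2/2}\ge1/2$ on a subinterval of length $c/k^2$.

Let $\E_0$ refer to fair signs. The variable $\bar B$ lives on a lattice of span $2/\sqrt M=o(k^{-2})$. By Stirling's formula its mass at $x$ is at most $CM^{-1/2}e^{-x^2/2}$, and at least $cM^{-1/2}e^{-x^2/2}$ if $|x|\le x_0$. Thus
\[
\E_0|\mathsf p|\I_{\mathcal A}\le Ce^{-ck},\qquad\E_0|\mathsf p|\I_{\mathcal A^c}\ge c/k^2.
\]
For large $k$, it follows that $\E_0|\mathsf p|\I_{\mathcal A}\le\alpha\,\E_0|\mathsf p|\I_{\mathcal A^c}$ for every polynomial of degree at most $k$.

The functional $\mathsf p\I_{\mathcal A^c}\mapsto-(1-\alpha)\E_0\mathsf p\I_{\mathcal A}$ therefore has norm at most $\alpha$ on a subspace of $L^1(\mathcal A^c)$. By the Hahn--Banach theorem it is represented by a function $F_1$ with $|F_1|\le\alpha$. Set $F=\alpha+F_1$ on $\mathcal A^c$ and $F=1$ on $\mathcal A$. Then $\E_0[(F-\alpha)\mathsf p]=0$ for all $\mathsf p$ of degree at most $k$.

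The likelihood ratio of the biased signs is $\prod(1+bB_i)$. Its coefficient of $b^j$ is a polynomial of degree $j$ in $\bar B$. So in the expansion (\ref{coef}) the coefficients vanish for $j\le k$, and the others are at most $M^{j/2}$ in absolute value. Summing the geometric series ends the proof.
\end{proof}

\emph{The test.} We turn the data into coin flips without asymptotic loss. Choose $\vartheta\in(4,\kappa/2)$ and $\gamma>0$ with $2\vartheta(1+\gamma)^2<\kappa$. Set
\[
k=\lceil\vartheta\Lambda\rceil,\quad L=\lceil\ell\rceil,\quad j_n=\lceil\Lambda^{1/10}\rceil,\quad n_2=\lfloor n/\sqrt\Lambda\rfloor,\quad N=n-m-n_2\sim n.
\]
Run Steps 1 and 2 with the present $\ell$. Let $v_1,v_2,\dots$ be dense in the unit sphere, and put $O^{(j)}=U(\hb)\langle\hA\Phi(Z),v_j\rangle\in[-1,1]$. Let $b_j$ and $s_j^2$ be its mean and second moment given the pilot sample. Let $\hat b_j$ and $\hat s_j^2$ be their empirical versions on the next $n_2$ observations. Select the index $\hat\jmath\le j_n$ that maximizes $|\hat b_j|/(\hat s_j+1/j_n)$, and write $O,b,s,\hat s$ for the quantities with this index.

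On the last $N$ observations, form the partial sums $\Sigma_i$ of $O$. Stop at $\nu=\min\{i:|\Sigma_i|\ge L\}\wedge L^3$, and draw a sign $B_1$ with conditional mean $\Sigma_\nu/(L+1)$. Restart from zero to obtain $B_2$, and so on. Let
\[
M=\lfloor N\hat s^2/(L+2)^2\rfloor.
\]
Reject if (\ref{guard}) holds. Otherwise, reject with probability $F(\bar B)$ if $M\ge\sqrt n$ and the data suffice to produce $M$ signs, and with probability $\alpha$ if not.

\emph{The signs.} By Hoeffding's inequality,
\begin{equation}\label{second}
\max_{j\le j_n}|\hat s_j^2-s_j^2|\le n^{-1/4}
\end{equation}
except with probability $\exp(-n^{1/2-o(1)})$. Condition on the first two subsamples, and suppose that (\ref{second}) holds and $|b|\le n^{-1/4}$. Extend the last subsample to an infinite sequence, so that the signs are i.i.d. Optional stopping for the martingales $\Sigma_i-ib$ and $\Sigma_i^2-is^2-2b\sum_{j<i}\Sigma_j$ gives
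\begin{equation}\label{wald}
\E B_1=\frac{b\,\E\nu}{L+1},\qquad|s^2\E\nu-\E\Sigma_\nu^2|\le2|b|L^4=o(1).
\end{equation}
So $\hat s^2\E\nu\le(L+1)^2+1$ for large $n$, and $M\E\nu\le N-N/(L+2)$. Since $\nu\le L^3$, Hoeffding's inequality shows that the data run out with probability at most $\exp(-n^{1-o(1)})$.

\emph{Distortion.} Under $P\in\mathcal P_0$, outside an event of probability $C\exp(-c\ell^2)$, (\ref{guard}) fails and $|b|\le3\eta$ by Lemma \ref{key}. Then $\sqrt M|\E B_1|\le3\sqrt nL^2\eta=n^{-1/4+o(1)}$. Lemma \ref{coins} applies because $\sqrt n\ge k^5$ for large $n$. Uniformly over $\mathcal P_0$,
\[
|\E_P\varphi_n-\alpha|\le C\exp(-c\ell^2)+\exp(-n^{1/2-o(1)})+n^{-\{\vartheta/4-o(1)\}\Lambda}=o(n^{-\Lambda}).
\]

\emph{Power.} By Lemma \ref{geom}(a), we may assume $|r|\le\ell^{5/4}n^{-1/2}$. Put
\[
e_j=|\langle Ae_\delta,v_j\rangle|=|\E[f_0\delta\,\langle A\Phi,v_j\rangle]|,\qquad\sigma_j^2=\tau(1-\tau)\E\langle A\Phi,v_j\rangle^2.
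\]
A function $a\in L^2$ is orthogonal to all the $\langle A\Phi,v\rangle$ if and only if $\E[a\Phi]$ is in the range of $J$. By (\ref{inj}), this means that $a$ is in the span of $f_0\dot g$. The functions $\langle A\Phi,v\rangle$ are thus dense in the orthogonal complement of that span. Consequently $e_j\le\sqrt\Inf\sigma_j$ and $\sup_{\sigma_j>0}e_j/\sigma_j=\sqrt\Inf$.

By Lemma \ref{geom}(b) and (\ref{second}), with probability tending to one and uniformly in $j\le j_n$, we have $|b_j|=|r|e_j+O(\eta)$, and both $s_j$ and $\hat s_j$ are within $n^{-1/8+o(1)}$ of $\sigma_j$. Since $|r|\ge c\sqrt{\Lambda/n}$,
\[
\max_{j\le j_n}|\hat b_j-b_j|=O_{\Pp}(\sqrt{j_n/n_2})=o_{\Pp}(|r|/j_n).
\]
The selection criterion divided by $|r|$ is therefore $e_j/(\sigma_j+1/j_n)+o_{\Pp}(1)$, uniformly in $j\le j_n$. The maximum of this leading term tends to $\sqrt\Inf$, and so does its value at $\hat\jmath$, in probability. This forces $j_n\sigma_{\hat\jmath}\to\infty$ and $e_{\hat\jmath}/\sigma_{\hat\jmath}\to\sqrt\Inf$. Hence, in probability,
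\[
j_ns\to\infty,\qquad\hat s\sim s,\qquad|b|/s\sim|r|\sqrt\Inf.
\]
Now (\ref{wald}) gives $\Pp(\nu=L^3)\le\E\nu/L^3=O(j_n^2/L)\to0$. So $\E\Sigma_\nu^2\sim L^2$, $\E\nu\sim L^2/s^2$ and $M\sim ns^2/L^2\gg\sqrt n$. It follows that
\[
|\E\bar B|=\sqrt M|\E B_1|\sim\sqrt n|b|/s\sim(nr^2\Inf)^{1/2}\ge\{1-o(1)\}\sqrt{\kappa\Lambda}.
\]
The variance of $\bar B$ is at most one, and $\kappa>2\vartheta(1+\gamma)^2$. Therefore $\bar B\in\mathcal A$ with probability tending to one, and the test rejects. \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{exact}}

Take $\beta^*=\beta_0$. Under $R$, let $Z$ have the same law as under $P$. Let $\xi$ be independent of $Z$, with $\tau$-quantile zero and a positive density that is constant on $[-1,1]$. This law is flat for all small $w$.

For any bounded tilt $h$, apply Lemma \ref{zigzag} with $d=n$ and small $\lambda_0$. By (a), the polynomial $\Psi$ vanishes on an interval, hence everywhere. Taking $\lambda=1$ and letting $\lambda_0\to0$ in (b) gives $\E_{(1+h)R}\,\varphi_n=\alpha$.

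Now let $1+h$ equal one on $\{|\xi|\le w\}$. Elsewhere let it be proportional to $\min(dP/dR,1/w)+w$, with a factor depending on $Z$ chosen so that $\E_R[h\mid Z]=0$. This is a bounded tilt, and $1+h\to dP/dR$ almost surely as $w\to0$. By Scheff\'e's lemma, $(1+h)R\to P$ in total variation. Hence $\E_P\varphi_n=\alpha$. \rule{0.5em}{0.5em}

\end{document}
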